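# Entanglement of Measurement and the Two Cramér-Rao Type Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much entanglement a measurement on $n$ samples needs in order to pass from the adaptive Cramér-Rao type bound to the collective one. Entanglement is counted as the sum, over the samples, of the entanglement entropy of one sample with the rest. The threshold is $\log n$. For smooth finite-dimensional models of full-rank states, $o(\log n)$ gives no gain, while any amount growing faster than $\log n$ attains the collective bound, by local measurements on a state shared in advance. For tomography with a phase-invariant weight, the least entanglement of an asymptotically optimal measurement is $(\kappa+o(1))\log n$, with $\kappa$ an explicit function of the spectrum. At the completely mixed state, the whole trade-off is obtained in closed form.

## 1 Introduction

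The accuracy with which a density operator can be estimated depends on which measurements are permitted. The theory begun by Helstrom [1] and Holevo [2] gives two answers to first order in the number $n$ of samples. Building on work of Nagaoka [3], Hayashi and Matsumoto [4] showed that the best weighted mean square error is $C_\theta(G)/n$ when the samples are measured adaptively one by one, and $C^Q_\theta(G)/n$ when quantum correlation between samples may be used. The first bound also holds for all separable measurements [5, 6]. The second was later identified with Holevo's bound [7, 8, 9].

In [4], quantum correlation is either forbidden or free. The scheme which approaches $C^Q_\theta(G)$ repeats an entangled measurement on blocks of fixed size, so its entanglement grows in proportion to $n$. Later work limits the size of the blocks [10, 11, 12] or compares the two extremes [13]. As far as we know, the *amount* of entanglement needed to pass from one bound to the other has not been considered.

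The gain is a constant factor in the number of samples, so one might expect the amount to be linear in $n$. It is logarithmic: every sample takes part, but each needs entanglement only of order $(\log n)/n$. We define the bound $C_\theta(G;t)$ for measurements of total entanglement at most $t\log n$, and prove the following.

1. For every regular model of full-rank states,
$$C_\theta(G)-c\sqrt t\le C_\theta(G;t)\le C^Q_\theta(G)+c\,t^{-1/4}.$$
If $t_n\to\infty$, however slowly, then $C^Q_\theta(G)$ is attained at every $\theta$ by local operations and classical communication (LOCC), with a shared state of entanglement $t_n\log n$ (Section 3).

2. For the full model at a state with eigenvalues $r_1\ge\dots\ge r_d>0$, and a weight invariant under phase rotations of the eigenbasis,
$$C_\theta(G;t)=C^Q_\theta(G)\quad\Longleftrightarrow\quad t\ge\kappa:=2\sum_{i<j}\frac{r_j}{r_i-r_j}.$$
Here $\kappa=\infty$ if the spectrum is degenerate. When $\kappa$ is finite, it is attained by Keyl's measurement [14] (Section 4).

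3. For the full model at the completely mixed state, with the SLD Fisher metric as weight,
$$C_\theta(G;t)=\frac{(d^2-1)^2}{d^2-1-\big(\sqrt{t+d(d-1)}-\sqrt t\,\big)^2}.$$
This joins the Gill-Massar value [5] at $t=0$ to Holevo's value at $t=\infty$ (Section 5).

Statements 2 and 3 concern the entanglement of the measurement itself. It is a lower bound on the entanglement consumed by LOCC, but we do not claim that LOCC attains these exact constants.

Several ingredients come from earlier work. The average entanglement of the vectors of a measurement, and its role as a lower bound on the cost, are taken from the bipartite study of Bandyopadhyay, Brassard, Kimmel and Wootters [15]. Summing over single sites follows Meyer and Wallach [16]. Our pointer coupling is that of Arthurs and Kelly [17]. Tsang [18] proposed to approach Holevo's bound with bosonic ancillas which interact with all the samples; in Section 3 each ancilla meets one sample only. Spreading a squeezed mode or a single photon over many stations is known from distributed sensing [19] and telescopy [20]. Our lower bounds treat a nearly product vector in the manner of Holstein and Primakoff [21]. Entropy bounds on the sensitivity of a probe state, as opposed to a measurement, appear in [22].

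## 2 Preliminaries

Let $\{\rho_\theta\mid\theta\in\Theta\subset\mathbb R^m\}$ be a model on $\mathcal H=\mathbb C^d$. We assume that $\rho_\theta>0$, that the $\partial_i\rho_\theta$ are linearly independent, and that the weight $G$ is positive definite. The letter $c$ denotes constants independent of $n$, of the measurement and of the entanglement budget. We write $A_{[k]}$ for an operator $A$ acting on the $k$-th sample, and $A^{(n)}=\sum_kA_{[k]}$.

Let $J^M$ be the classical Fisher information matrix at $\theta$ of a positive operator valued measure (POM) $M$. The two bounds of [4] are
$$C_\theta(G)=\inf_{M\text{ on }\mathcal H}{\rm Tr}\,G(J^M)^{-1},\qquad C^Q_\theta(G)=\liminf_{n\to\infty}\ \inf_{M_n\text{ on }\mathcal H^{\otimes n}}n\,{\rm Tr}\,G(J^{M_n})^{-1}.$$
It is known [2, 7, 8, 9] that
$$C^Q_\theta(I)=\min_Y\{{\rm Tr\,Re}\,Z+{\rm Tr}\,|{\rm Im}\,Z|\},\qquad Z_{ij}={\rm tr}\,\rho_\theta Y_iY_j,\tag{1}$$
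where the Hermitian $Y_1,\dots,Y_m$ satisfy ${\rm tr}\,\rho_\theta Y_i=0$ and ${\rm tr}\,(\partial_j\rho_\theta)Y_i=\delta_{ij}$.

For a unit vector $\psi$ of an $n$-partite system, let $\psi_k$ be its reduced state at site $k$, and put
$$S(\psi)=\sum_{k=1}^nH(\psi_k),\qquad \bar\psi=\frac1n\sum_{k=1}^n\psi_k,$$
where $H$ is the von Neumann entropy.

Write $\rho=\rho_\theta$. A POM has *rank one* if $M(d\omega)=|e_\omega\rangle\langle e_\omega|\,\nu(d\omega)$. To the outcome $\omega$ we then attach the unit vector
$$\psi=\psi(\omega)\propto(\rho^{\otimes n})^{1/2}e_\omega .$$
Up to complex conjugation, this is the state left on systems which purify the samples. With $\mathbb E$ denoting expectation over the outcome, $\mathbb E|\psi\rangle\langle\psi|=\rho^{\otimes n}$. Conversely, every ensemble with this average arises from a POM.

The *entanglement of $M$* is
$$\mathcal E_\theta(M)=\mathbb E\,S(\psi).$$
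For a general POM we take the infimum over its rank-one refinements. We define
$$C_\theta(G;t)=\inf\Big\{\liminf_{n\to\infty}n\,{\rm Tr}\,G(J^{M_n})^{-1}\ \Big|\ \limsup_{n\to\infty}\frac{\mathcal E_\theta(M_n)}{\log n}\le t\Big\}.$$
Clearly $C^Q_\theta(G)\le C_\theta(G;t)\le C_\theta(G)$. As in [4], the classical Cramér-Rao inequality makes $C_\theta(G;t)$ a lower bound on $\liminf n\,{\rm Tr}\,G{\rm V}_\theta$ for asymptotically unbiased estimators within the budget, where ${\rm V}_\theta$ is the mean square error matrix. Refinement does not decrease $J^M$, so in lower bounds we may assume rank one.

The next lemma is the multipartite form of [15, Proposition 2].

**Lemma 1.** *Suppose that $n$ laboratories, each holding one sample, share a pure state $\Psi$ and realize $M$ by finitely many rounds of LOCC. Then $\mathcal E_\theta(M)\le S(\Psi)$ for every $\theta$.*

*Proof.* Give each laboratory a reference system purifying its sample. Refine the local operations so that each outcome has one Kraus operator, and finish with complete measurements of everything except the references. This is a rank-one refinement of $M$, and it leaves the references in the conjugate of $\psi$.

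Consider the cut between laboratory $k$ and the rest. The global state is always pure, and at each step one side of the cut is untouched. The reduced state of that side is the average of its conditional states. By concavity, the expected entropy across the cut never exceeds its initial value $H(\Psi_k)$. Sum over $k$. $\square$

We represent a tangent vector $\dot\rho$ by $X=\rho^{-1/2}\dot\rho\,\rho^{-1/2}$, so that ${\rm tr}\,\rho X=0$, and regard $J^M$ as a quadratic form in $X$. The score of a rank-one POM is $\langle X^{(n)}\rangle_\psi$. Hence
$$J^M[X]=n\,{\rm tr}\,\rho X^2-\mathbb E\,{\rm Var}_\psi X^{(n)}.\tag{2}$$
By Jensen's inequality, the fourth moment of $\langle A^{(n)}\rangle_\psi-n\,{\rm tr}\,\rho A$ is at most the fourth central moment of $A^{(n)}$ in $\rho^{\otimes n}$. Therefore
$$\mathbb E\|\bar\psi-\rho\|^4\le c/n^2.\tag{3}$$

## 3 The Cramér-Rao type bound with limited entanglement

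### 3.1 The lower bound

Let $\psi\in\mathcal H^{\otimes n}$ be a unit vector. Let $1-\epsilon_k$ be the largest eigenvalue of $\psi_k$, with unit eigenvector $\phi_k$. Fix $0<\gamma<1$, and call site $k$ *good* if $\epsilon_k\le n^{-\gamma}$. Let $\tau$ be the sum of the $\epsilon_k$ over the good sites, and $n_b$ the number of the other sites. Since $H(\psi_k)\ge\epsilon_k\log(1/\epsilon_k)$ and $H(\psi_k)\ge\epsilon_k$,
$$\tau\le\frac{S(\psi)}{\gamma\log n},\qquad n_b\le n^\gamma S(\psi).\tag{4}$$
Thus a vector with $S(\psi)=O(\log n)$ is, outside $o(n)$ sites, a product vector with $O(1)$ expected excitations.

For a family $v=(v_k)$ indexed by the good sites, with $v_k\perp\phi_k$, put $T(v)=\sum_k|\phi_k\rangle\langle v_k|_{[k]}$ and $\|v\|^2=\sum_k\|v_k\|^2$. The triangle inequality gives $\|T(v)\psi\|\le\sum_k\|v_k\|\sqrt{\epsilon_k}$. Also $[T(v),T(v)^\dagger]\le\|v\|^2$. Hence
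$$\|T(v)\psi\|^2\le\tau\|v\|^2,\qquad\|T(v)^\dagger\psi\|^2\le\|T(v)\psi\|^2+\|v\|^2.\tag{5}$$

**Lemma 2.** *For Hermitian $X$, let $v^X_k=(X-\langle X\rangle_{\phi_k})\phi_k$, $T=T(v^X)$ and $z=\|v^X\|^2=\sum_{k\text{ good}}{\rm Var}_{\phi_k}X$. Then*
$$z-4\|X\|^2\tau\le\big({\rm Var}_\psi X^{(n)}\big)^{1/2}\Big(\|T\psi\|+\sqrt{\|T\psi\|^2+z}\Big),\tag{6}$$
$${\rm Var}_\psi X^{(n)}\ge\big(\sqrt{\tau+1}-\sqrt\tau\,\big)^2\big(z-8\|X\|^2\tau\big).\tag{7}$$

*Proof.* The operator $[\,|\phi_k\rangle\langle v^X_k|,X]$ has norm at most $2\|X\|^2$, and its expectation in $\phi_k$ is $\|v_k^X\|^2$. Also $\|\psi_k-|\phi_k\rangle\langle\phi_k|\|_1=2\epsilon_k$. Hence
$$|\langle[T,X^{(n)}]\rangle_\psi|\ge z-4\|X\|^2\tau .$$
Subtracting its mean from $X^{(n)}$ and applying the Schwarz inequality bounds the left side by $({\rm Var}_\psi X^{(n)})^{1/2}(\|T\psi\|+\|T^\dagger\psi\|)$. With (5), this gives (6).

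Inequality (7) is trivial if $z\le8\|X\|^2\tau$. Otherwise insert $\|T\psi\|^2\le\tau z$ in (6), square, and use $(z-a)^2/z\ge z-2a$. $\square$

Hayashi and Matsumoto reduce an adaptive measurement to a single-sample POM with the same information per sample. This reduction turns out to be stable under entanglement $o(\log n)$.

**Theorem 3.** *If $M_n$ has rank one and $\mathcal E_\theta(M_n)\le t\log n$, then there is a POM $M$ on $\mathcal H$ such that*
$$\frac1nJ^{M_n}\le J^M+c\Big(\sqrt t+\frac{t\log n}{\sqrt n}\Big)I.\tag{8}$$
*Consequently $C_\theta(G;t)\ge C_\theta(G)-c\sqrt t$, and in particular $C_\theta(G;0)=C_\theta(G)$.*

*Proof.* Take $\gamma=1/2$. By (4), $\mathbb E\tau\le2t$ and $\mathbb E\,n_b\le t\sqrt n\log n$.

Draw an outcome, then a uniform site $k$, then an eigenvector of $\psi_k$ with probability equal to its eigenvalue. This ensemble has average $\rho$, so it defines a POM $M$ on $\mathcal H$. By (2),
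$$J^M[X]\ge{\rm tr}\,\rho X^2-\frac{\mathbb Ez}{n}-\|X\|^2\,\frac{\mathbb E(\tau+n_b)}n.$$
On the other hand, $1-2\sqrt\tau\le(\sqrt{\tau+1}-\sqrt\tau)^2\le1$ and $z\le n\|X\|^2$. So (2) and (7) give
$$\frac1nJ^{M_n}[X]\le{\rm tr}\,\rho X^2-\frac{\mathbb Ez}n+\|X\|^2\Big(2\,\mathbb E\sqrt\tau+\frac{8\,\mathbb E\tau}n\Big).$$
Together these prove (8).

Write $\delta I$ for the last term of (8), and suppose that $a=n\,{\rm Tr}\,G(J^{M_n})^{-1}\le C_\theta(G)$. Then $J^{M_n}/n\ge c^{-1}I$, so $J^M\ge(1-c\delta)J^{M_n}/n$. Hence $a\ge(1-c\delta)C_\theta(G)$, and we let $n\to\infty$. $\square$

### 3.2 Estimator which achieves the collective bound

After a linear change of parameter, we may take $G=I$. Let $N=n-\lceil n^{2/3}\rceil$, and let $R$ be a large number with $R\le\log n$.

Each of $N$ laboratories holds one sample and $m$ oscillator modes $(q_k,p_k)$, with $[q_{ki},p_{kj}]=i\delta_{ij}$. Put $\bar q=N^{-1/2}\sum_kq_k$ and $\bar p=N^{-1/2}\sum_kp_k$. The shared state $\Psi_R$ is the square root, in the $p$-representation, of a centred Gaussian density. Under this density $\bar p$ has covariance $(R^2/4)I$, and the orthogonal combinations of the $p_k$ are independent with the vacuum variance $1/2$. Then $\bar q$ has covariance $R^{-2}I$. In other words, $\Psi_R$ consists of $m$ squeezed modes divided equally among the laboratories. It depends on the model only through $m$.

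> First, measure the other $n-N$ samples with a fixed informationally complete POM with finitely many outcomes, and form an unbiased linear estimate $\hat\rho$. Broadcast a point $\check\theta\in\Theta$ which minimizes $\|\rho_{\check\theta}-\hat\rho\|$.
>
> Second, let $Y$ be a minimizer of (1) at $\check\theta$, and put
> $$\Omega={\rm Im}\,Z,\qquad B=\tfrac12|\Omega|+R^{-1/2}I,\qquad L(p)=\frac1R\sum_j(B^{-1/2}p)_jY_j .$$
> Laboratory $k$ applies $e^{-iL(p_k)}$ to its sample and its modes, measures $q_k$, and reports $y_k=RB^{1/2}q_k$.
>
> Third, define
> $$F_i(p)=\int_0^1e^{iaL(p)}Y_i\,e^{-iaL(p)}\,da,\qquad\bar F_i=\mathbb E F_i(p_1),\qquad A_{ij}={\rm tr}\,(\partial_j\rho_{\check\theta})\bar F_i,$$
> where $p_1$ has its distribution in $\Psi_R$. The estimate is
> $$\hat\theta=\check\theta+A^{-1}\Big(\frac1N\sum_ky_k-{\rm tr}\,\rho_{\check\theta}\bar F\Big).$$

### 3.3 Regularity conditions

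In addition to the assumptions of Section 2, the achievability proof uses the following.

- **(R.1)** $\Theta$ is compact and convex.
- **(R.2)** The map $\theta\mapsto\rho_\theta$ is injective on $\Theta$ and of class $C^2$ on a neighbourhood of $\Theta$.

These conditions give $\|\theta-\theta'\|\le c\|\rho_\theta-\rho_{\theta'}\|$ on $\Theta$. Hence $\Delta=\|\check\theta-\theta\|$ satisfies
$$\mathbb E\Delta^4\le c\,n^{-4/3}\tag{9}$$
uniformly in $\theta$.

The value (1) is bounded on $\Theta$, and $\rho_\theta\ge c^{-1}I$, so the minimizers $Y$ are uniformly bounded. A minimizer at $\theta$ becomes feasible at a nearby $\theta'$ after an affine correction of size $O(\|\theta-\theta'\|)$. Therefore $C^Q_\theta(I)$ is Lipschitz in $\theta$. No continuity of $Y$ in $\theta$ is needed.

### 3.4 Proof of achievability

**Theorem 4.** *Assume (R.1) and (R.2). There is $R_0$ such that, for large $n$ and $R_0\le R\le\log n$, we have $S(\Psi_R)\le mR^2\log n$ and*
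$$\sup_{\theta\in\Theta}\big\{n\,{\rm Tr}\,G{\rm V}_\theta[\hat\theta]-C^Q_\theta(G)\big\}\le cR^{-1/2}+o(1),\tag{10}$$
*where the $o(1)$ is uniform in $R$. Hence a shared state with $S(\Psi)\le t_n\log n$ attains $C^Q_\theta(G)$ on all of $\Theta$ whenever $t_n\to\infty$. Moreover $C_\theta(G;t)\le C^Q_\theta(G)+ct^{-1/4}$.*

*Proof.* Each squeezed mode has mean photon number $\frac12(R^2/4+R^{-2}-1)\le R^2/8$. By symmetry, each of the $mN$ local modes has mean photon number at most $x=R^2/(8N)$. Its entropy is therefore at most $(1+x)\log(1+x)-x\log x$. Subadditivity gives the bound on $S(\Psi_R)$.

Condition on $\check\theta$, and put $\eta=R^{-3/4}$. Then $\|\partial_jL\|\le c\eta$. By Duhamel's formula, the first and second derivatives of $F_i$ are bounded by $c\eta$ and $c\eta^2$, uniformly in $p$. Also $F_i(0)=Y_i$ and $\mathbb E\|p_1\|^2\le c$. Thus $A=I+O(\eta)$, which is invertible for $R\ge R_0$.

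Since $q=i\partial/\partial p$, the reported value is, in the Heisenberg picture,
$$e^{iL(p_k)}\,y_k\,e^{-iL(p_k)}=RB^{1/2}q_k+F(p_k)_{[k]}.$$
Its mean is ${\rm tr}\,\rho_\theta\bar F$. So the conditional bias of $\hat\theta$ is $O(\Delta^2)$.

Put $f(p)={\rm tr}\,\rho_\theta F(p)$. The centred sum $N^{-1/2}\sum_k(y_k-\mathbb Ey_k)$ is represented by $D_1+D_2+D_3$, where
$$D_1=RB^{1/2}\bar q,\qquad D_2=\frac1{\sqrt N}\sum_k\big(f(p_k)-\mathbb Ef\big),\qquad D_3=\frac1{\sqrt N}\sum_k\big(F(p_k)_{[k]}-f(p_k)\big).$$
We use the inner product ${\rm Re}\sum_i\langle D_i^\dagger D'_i\rangle$ in the state $\rho_\theta^{\otimes N}\otimes|\Psi_R\rangle\langle\Psi_R|$.

For fixed $p$, each summand of $D_3$ has mean zero on its own sample. These summands are therefore orthogonal to each other and to $D_1$ and $D_2$. The terms $D_1$ and $D_2$ are orthogonal because $\Psi_R$ is a real function of $p$. We obtain
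$$\|D_1\|^2={\rm Tr}\,B=\tfrac12{\rm Tr}|\Omega|+mR^{-1/2},\qquad\|D_3\|^2\le{\rm Tr\,Re}\,Z+c(\eta+\Delta).$$

It remains to bound $D_2$. From $\partial_jF_i(0)=\frac i2[\partial_jL,Y_i]$ we get
$$f(p)=f(0)+R^{-1}\Omega_\theta B^{-1/2}p+h(p),\qquad\|\nabla h(p)\|\le c\eta^2\|p\|,$$
where $(\Omega_\theta)_{ij}={\rm Im\,tr}\,\rho_\theta Y_iY_j=\Omega_{ij}+O(\Delta)$. The linear part contributes $R^{-1}\Omega_\theta B^{-1/2}\bar p$ to $D_2$. The norm of this contribution is
$$\tfrac12\|\Omega_\theta B^{-1/2}\|_{\rm HS}\le\big(\tfrac12{\rm Tr}|\Omega|\big)^{1/2}+c\Delta R^{1/4}.$$
The covariance matrix of $(p_1,\dots,p_N)$ has norm $R^2/4$. By the Gaussian Poincaré inequality, the contribution of $h$ has squared norm at most
$$\frac{R^2}4\,\mathbb E\|\nabla h(p_1)\|^2\le cR^2\eta^4=\frac cR .$$

Adding the three squared norms, and using $A=I+O(\eta)$ and the Lipschitz property of $C^Q_\theta$, we find
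$$N\,{\rm Tr\,Cov}(\hat\theta\mid\check\theta)\le C^Q_\theta(I)+c\big(R^{-1/2}+R^{1/2}\Delta\big).$$
Now add the squared bias and average over $\check\theta$ by (9). This gives (10). For the budget $t_n\log n$, take $R=\min\{\log n,\sqrt{t_n/m}\}$.

For the last assertion, omit the first step and put $\check\theta=\theta$ and $N=n$. The estimator is then locally unbiased, so $n\,{\rm Tr}\,(J^{M_n})^{-1}\le C^Q_\theta(I)+cR^{-1/2}$. Apply Lemma 1 with $R=\sqrt{t/m}$. The range $t<mR_0^2$ is covered by enlarging $c$. $\square$

If $C^Q_\theta(G)<C_\theta(G)$, then $C_\theta(G;t)<C_\theta(G)$ for *every* $t>0$. Indeed, use the last measurement, with a large fixed $R$, with a small probability, and use a nearly optimal single-sample measurement otherwise. Both $J$ and the entanglement are averaged, and ${\rm Tr}\,GJ^{-1}$ is convex in $J$.

## 4 Use of quantum correlation in tomography

In this section the model consists of all full-rank states, and $\rho={\rm diag}(r_1,\dots,r_d)$ with $r_1\ge\dots\ge r_d$. We regard $G$ as a quadratic form on the tangent space, and assume that it is invariant under conjugation by diagonal unitaries. The Hilbert-Schmidt and Bures metrics are examples. Define
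$$J_*[X]=\sum_ir_iX_{ii}^2+2\sum_{i<j}r_j|X_{ij}|^2={\rm tr}\,\rho X^2-\sum_{i<j}(r_i-r_j)|X_{ij}|^2,$$
and $C_*={\rm Tr}\,GJ_*^{-1}$. We shall see that $C_*=C^Q_\theta(G)$.

Put $E_{ij}=(|i\rangle\langle j|)^{(n)}$ and $\tilde E_{ij}=E_{ij}-\langle E_{ij}\rangle_\psi$. From $[E_{ij},E_{ji}]=E_{ii}-E_{jj}$ we have
$$\|\tilde E_{ij}^\dagger\psi\|^2=\|\tilde E_{ij}\psi\|^2+\langle E_{ii}-E_{jj}\rangle_\psi.\tag{11}$$

### 4.1 The lower bound

The first lemma says that the vectors of a nearly optimal measurement are approximate eigenvectors of all $E_{ij}$ with $i\le j$.

**Lemma 5.** *Every rank-one POM $M$ on $\mathcal H^{\otimes n}$ satisfies*
$$n\,{\rm Tr}\,G(J^M)^{-1}-C_*\ge\frac1{cn}\sum_{i\le j}\mathbb E\|\tilde E_{ij}\psi\|^2 .$$

*Proof.* By convexity, the left side is at least ${\rm Tr}\,W(J_*-J^M/n)$, where $W=J_*^{-1}GJ_*^{-1}>0$.

The tangent space is the sum of the diagonal subspace and one plane for each pair $i<j$, with coordinates ${\rm Re}\,X_{ij}$ and ${\rm Im}\,X_{ij}$. These planes carry inequivalent nontrivial irreducible representations of the diagonal unitaries. So $W$ is block diagonal, and scalar on each plane.

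On the diagonal subspace, (2) gives $(J_*-J^M/n)[X]=n^{-1}\mathbb E\,{\rm Var}_\psi X^{(n)}$. This subspace contains $|i\rangle\langle i|-r_iI$, which accounts for the terms with $i=j$.

On the plane $(i,j)$, the trace of $J_*-J^M/n$ is
$$\frac1n\,\mathbb E\Big[{\rm Var}_\psi(E_{ij}+E_{ji})+{\rm Var}_\psi(iE_{ij}-iE_{ji})\Big]-2(r_i-r_j).$$
The bracket equals $2\|\tilde E_{ij}\psi\|^2+2\|\tilde E_{ij}^\dagger\psi\|^2$. By (11), the trace is therefore $(4/n)\,\mathbb E\|\tilde E_{ij}\psi\|^2$. $\square$

The second lemma counts the excitations which such a vector must contain.

**Lemma 6.** *Consider unit vectors $\psi\in\mathcal H^{\otimes n}$, along a sequence $n\to\infty$, such that $\bar\psi\to\rho$ and $\|\tilde E_{ij}\psi\|^2=o(n)$ for $i<j$. Suppose that all but $o(n)$ sites are divided into sets $I_1,\dots,I_d$. Suppose that each of these sites has an orthonormal basis $\phi_{k1},\dots,\phi_{kd}$ tending to the standard basis uniformly in $k$, and that the numbers*
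$$\tau_{ij}=\sum_{k\in I_i}\langle\phi_{kj}|\psi_k|\phi_{kj}\rangle\qquad(i\ne j)$$
*are bounded. Then, for $i<j$,*
$$(r_i-r_j)\min\{\tau_{ij},\tau_{ji}\}\ge r_j-o(1).$$

*Proof.* Boundedness of the $\tau_{ij}$ gives $\sum_{k\in I_i}\|\psi_k-|i\rangle\langle i|\|_1=o(n)$. Hence $|I_i|=nr_i+o(n)$.

For $i\ne j$, put $T_{ij}=\sum_{k\in I_i}|\phi_{ki}\rangle\langle\phi_{kj}|_{[k]}$. As in (5),
$$\|T_{ij}\psi\|^2\le|I_i|\,\tau_{ij},\qquad\|T_{ij}^\dagger\psi\|^2\le|I_i|\,(\tau_{ij}+1).$$
Now let $i<j$. Computing site by site,
$$\langle[T_{ji},\tilde E_{ij}]\rangle_\psi=nr_j+o(n),\qquad\langle[\tilde E_{ij},T_{ij}^\dagger]\rangle_\psi=nr_i+o(n).$$
In each commutator, the term in which $\tilde E_{ij}$ acts first on $\psi$ is $o(\sqrt n)\,O(\sqrt n)=o(n)$. To the other term apply the Schwarz inequality, noting that $\|\tilde E_{ij}^\dagger\psi\|^2=n(r_i-r_j)+o(n)$ by (11). The results are
$$r_j^2\le(r_i-r_j)\,r_j\tau_{ji}+o(1),\qquad r_i^2\le(r_i-r_j)\,r_i(\tau_{ij}+1)+o(1).$$
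Rearranging proves the lemma. $\square$

**Theorem 7.** *If $0\le t<\kappa$, then $C_\theta(G;t)>C_*$.*

*Proof.* Suppose not. Choose $t<t_1<t_2<\kappa$, and $\gamma<1$ with $t_2/\gamma<\kappa$. Along a subsequence there are rank-one POMs with $\mathcal E_\theta(M_n)\le t_1\log n$ and $n\,{\rm Tr}\,G(J^{M_n})^{-1}\to C_*$.

By Markov's inequality, $S(\psi)\le t_2\log n$ with probability at least $1-t_1/t_2$. By (3) and Lemma 5, we can therefore select one outcome for each $n$ so that
$$S(\psi)\le t_2\log n,\qquad\bar\psi\to\rho,\qquad\|\tilde E_{ij}\psi\|^2=o(n)\quad(i\le j).$$
By (4), $\tau\le t_2/\gamma$ and $n_b=o(n)$. Applying (7) to $X=|i\rangle\langle i|$ and summing over $i$ gives
$$\sum_{k\text{ good}}\sum_i|\langle i|\phi_k\rangle|^2\big(1-|\langle i|\phi_k\rangle|^2\big)=o(n).$$
So, after $o(n)$ more sites are discarded, each $\phi_k$ is within a uniform $o(1)$ of some $|i\rangle$, up to a phase. Put such a site in $I_i$, set $\phi_{ki}=\phi_k$, and complete this vector to an orthonormal basis near the standard one.

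Then $\sum_{i\ne j}\tau_{ij}\le\tau$, and Lemma 6 applies. If two eigenvalues coincide, its conclusion is impossible. Otherwise it gives $\tau\ge\kappa-o(1)$, which contradicts $\tau\le t_2/\gamma<\kappa$. $\square$

### 4.2 Measurement which achieves the bound

We use Schur-Weyl duality, $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, where $U(d)$ acts on $\mathcal U_\lambda$ and the symmetric group acts on $\mathcal V_\lambda$. We also use Young's rule [23]: $\mathcal V_\lambda$ contains a nonzero vector fixed by a Young subgroup if and only if $\lambda$ dominates the sorted list of block sizes.

Divide the sites into consecutive blocks $I_1,\dots,I_d$ of sizes $\lambda_1\ge\dots\ge\lambda_d$. Let $w_\lambda$ be the unit vector obtained by tensoring the highest weight vector of $\mathcal U_\lambda$ with a vector of $\mathcal V_\lambda$ fixed by all permutations within blocks. By Schur's lemma,
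$$M_n(\lambda,\pi,dU)=\frac{\dim\mathcal U_\lambda\dim\mathcal V_\lambda}{n!}\;\pi U^{\otimes n}|w_\lambda\rangle\langle w_\lambda|U^{\dagger\otimes n}\pi^\dagger\,dU$$
is a POM. Here $\pi$ runs over the permutations and $dU$ is the Haar measure. Forgetting $\pi$ gives Keyl's measurement [14], which does not depend on $\theta$.

The efficiency of measurements of this kind is known in other forms [7, 8, 11], and we include a short derivation. The new assertion below is the one about entanglement.

**Theorem 8.** *For this POM, $J^{M_n}/n\to J_*$, so that $C^Q_\theta(G)=C_*$. If the eigenvalues of $\rho$ are distinct, then*
$$\mathcal E_\theta(M_n)=(\kappa+o(1))\log n .$$
*Consequently, for any spectrum, $C_\theta(G;t)=C^Q_\theta(G)$ if and only if $t\ge\kappa$.*

*Proof.* **Step 1: the information.** Factor $\rho^{1/2}U$ as a unitary $U'$ times an upper triangular matrix. A highest weight vector is an eigenvector of every upper triangular matrix. Hence $\psi=\pi U'^{\otimes n}w_\lambda$ up to a phase, and
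$$S(\psi)=S(w_\lambda),\qquad\bar\psi=U'\,{\rm diag}(\lambda/n)\,U'^\dagger .$$
The vectors $E_{ji}w_\lambda$ with $i<j$ are orthogonal, with squared norms $\lambda_i-\lambda_j$. Therefore
$$\frac1n{\rm Var}_\psi X^{(n)}=\sum_{i<j}\frac{\lambda_i-\lambda_j}n\,|(U'^\dagger XU')_{ij}|^2=\frac12\big\langle X,|{\rm ad}_{\bar\psi}|X\big\rangle_{\rm HS},$$
where ${\rm ad}_\sigma X=[\sigma,X]$. This is a continuous function of $\bar\psi$. So (2) and (3) give $J^{M_n}/n\to J_*$, and with Lemma 5 we get $C^Q_\theta(G)=C_*$.

**Step 2: an identity for the marginals of $w=w_\lambda$.** Since $w$ is a weight vector, its one-site marginals are diagonal. They are equal within each block. Let $P_k(i)$ be their entries, and put $\tau_{gi}=\sum_{k\in I_g}P_k(i)$ for all $g$ and $i$. Then
$$\sum_i\tau_{gi}=\lambda_g,\qquad\sum_g\tau_{gi}=\lambda_i.\tag{12}$$

Let $(k\,l)$ be the transposition of two sites. We have the operator identity
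$$\sum_{i,j}|i\rangle\langle j|_{[k]}\,E_{ji}=d+\sum_{l\ne k}(k\,l).$$
Take its expectation in $w$. A term with $j<i$ vanishes, and a term with $j=i$ gives $\lambda_iP_k(i)$. For $j>i$ we have $\langle w|E_{ji}=0$, so the product may be replaced by the commutator, which gives $P_k(i)-P_k(j)$. With $\mu_i=\lambda_i-2i$, it follows that
$$\sum_iP_k(i)(\mu_i+1)=\sum_{l\ne k}\langle(k\,l)\rangle_w.\tag{13}$$

Transpositions within a block fix $w$. If $g<h$ and $l\in I_h$, then
$$\Big(1+\sum_{k\in I_g}(k\,l)\Big)w=0 .$$
Indeed, this vector is fixed by the Young subgroup obtained by moving $l$ from $I_h$ to $I_g$, and $\lambda$ does not dominate the new block sizes. Summing (13) over $k\in I_g$ thus gives
$$\sum_i\tau_{gi}(\mu_i+1)=\lambda_g(\lambda_g-1)-(g-1)\lambda_g-\sum_{h>g}\lambda_h .$$
Subtracting $\lambda_g(\mu_g+1)$ from both sides,
$$\sum_i\tau_{gi}(\mu_i-\mu_g)=(g-1)\lambda_g-\sum_{h>g}\lambda_h .$$
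Multiply by $-2\mu_g$ and sum over $g$. By (12), $\sum_{g,i}\tau_{gi}\mu_g^2=\sum_{g,i}\tau_{gi}\mu_i^2$, so we arrive at
$$\sum_{i<j}(\tau_{ij}+\tau_{ji})(\mu_i-\mu_j)^2=2\sum_{i<j}\lambda_j(\mu_i-\mu_j).\tag{14}$$

**Step 3: the entanglement.** Let the $r_i$ be distinct, and take any sequence of partitions with $\lambda/n\to r$. By (14), the $\tau_{ij}$ with $i\ne j$ are bounded, and
$$\sum_{i<j}(\tau_{ij}+\tau_{ji})(r_i-r_j)^2\to2\sum_{i<j}r_j(r_i-r_j).$$
Lemma 6 applies to $w_\lambda$ with the standard bases. Its lower bounds on the $\tau_{ij}$ already account for the whole of this limit. Hence $\tau_{ij}$ and $\tau_{ji}$ both tend to $r_j/(r_i-r_j)$, and
$$S(w_\lambda)=\sum_{g,i}\tau_{gi}\log\frac{\lambda_g}{\tau_{gi}}=\sum_{g\ne i}\tau_{gi}\log n+O(1)=(\kappa+o(1))\log n .$$

Since the sequence was arbitrary, $S(w_\lambda)/\log n$ is uniformly close to $\kappa$ when $n$ is large and $\|\lambda/n-r\|\le\delta$ with $\delta$ small. By (3), the remaining $\lambda$ have probability at most $c\delta^{-4}n^{-2}$, and always $S\le n\log d$. This proves the formula for $\mathcal E_\theta(M_n)$. The last assertion follows with Theorem 7. $\square$

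For a qubit with Bloch vector of length $b$, the constant is $\kappa=(1-b)/b$. At a degenerate spectrum no finite $t$ suffices. By Lemma 1, the condition $t_n\to\infty$ in Theorem 4 therefore cannot be weakened.

## 5 The trade-off at the completely mixed state

Let $m=d^2-1$ and $K=d(d-1)$. Choose traceless Hermitian matrices $X_1,\dots,X_m$ with ${\rm tr}\,X_\alpha X_\beta=d\,\delta_{\alpha\beta}$, such that the first $K$ have zero diagonal and the others are diagonal. We consider $\rho_\theta=(I+\sum_\alpha\theta^\alpha X_\alpha)/d$ at $\theta=0$, where the SLD Fisher matrix is $I$. Put
$$\Phi(t)=\big(\sqrt{t+K}-\sqrt t\,\big)^2 .$$
This function is convex and decreasing.

### 5.1 The lower bound

At $t=0$, the following inequality has the Gill-Massar value $d-1$ on its right side.

**Theorem 9.** *If $\limsup\mathcal E_0(M_n)/\log n\le t$, then*
$$\limsup_{n\to\infty}\frac1n{\rm Tr}\,J^{M_n}\le m-\Phi(t).$$
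*Hence $C_0(I;t)\ge m^2/(m-\Phi(t))$.*

*Proof.* Fix $\gamma<1$, and write $v^\alpha$ for the family $v^{X_\alpha}$ of Lemma 2. Every unit vector $\phi$ satisfies $\sum_\alpha{\rm Var}_\phi X_\alpha=m-(d-1)=K$. So $\sum_\alpha\|v^\alpha\|^2=K(n-n_b)$.

Put $Q=\sum_\alpha\|T(v^\alpha)\psi\|^2$. Summing (6) over $\alpha$, and using the Schwarz inequality,
$$K(n-n_b)-c\tau\le\Big(\sum_\alpha{\rm Var}_\psi X_\alpha^{(n)}\Big)^{1/2}\big(\sqrt Q+\sqrt{Q+Kn}\big).\tag{15}$$

The form $v\mapsto\|T(v)\psi\|^2$ on $\bigoplus_{k\text{ good}}\phi_k^\perp$ is nonnegative and has trace $\tau$. Thus $Q$ is at most $\tau$ times the norm of the Gram matrix of the $v^\alpha$. To bound this norm, let $a\in\mathbb C^m$ and $X=\sum_\alpha a_\alpha X_\alpha$. At good sites $|\phi_k\rangle\langle\phi_k|\le\psi_k/(1-n^{-\gamma})$, so
$$\Big\|\sum_\alpha a_\alpha v^\alpha\Big\|^2\le\sum_{k\text{ good}}\|X\phi_k\|^2\le\frac{n\,{\rm tr}\,\bar\psi X^\dagger X}{1-n^{-\gamma}}\le\frac{nd\,\|\bar\psi\|}{1-n^{-\gamma}}\,\|a\|^2 .$$

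By (3) and (4), $d\|\bar\psi\|\to1$ and $n_b/n\to0$ in probability, and $\limsup\mathbb E\tau\le t/\gamma$. Hence (15) shows that the positive part of
$$\Phi(\tau)-\frac1n\sum_\alpha{\rm Var}_\psi X^{(n)}_\alpha$$
tends to zero in probability. It is bounded by $K$, so its mean also tends to zero.

By (2) and Jensen's inequality, $\limsup{\rm Tr}\,J^{M_n}/n\le m-\Phi(t/\gamma)$. Let $\gamma\to1$, and use ${\rm Tr}\,J^{-1}\ge m^2/{\rm Tr}\,J$. $\square$

### 5.2 Measurement which achieves the bound

Given $t>0$, define $s>0$ by $t=K/(4s(1+s))$. Then $\Phi(t)=Ks/(1+s)$.

> Prepare one pointer with $K$ modes in the real Gaussian state $\Psi$ in which $q$ has covariance $sI$ and $p$ has covariance $I/(4s)$. Apply $u(p)^{\otimes n}$, where
> $$u(p)=\exp\Big(-\frac i{\sqrt n}\sum_{\alpha\le K}p_\alpha X_\alpha\Big).$$
> Measure $q$, with result $\xi_1,\dots,\xi_K$. Measure each sample in the standard basis, with results $x_1,\dots,x_n$.

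This is a rank-one POM. Finally, conjugate it by $U^{\otimes n}$, where $U$ is Haar distributed and recorded. This last step changes neither ${\rm Tr}\,J$ nor $\mathcal E_0$. It makes $J$ a multiple of $I$, because the adjoint representation is irreducible.

**Theorem 10.** *For every $t\ge0$, $\ C_0(I;t)=m^2/(m-\Phi(t))$.*

*Proof.* For $t=0$, measure every sample in a Haar random basis, which gives $J/n=(d-1)I/m$. For $t>0$, it suffices to estimate ${\rm Tr}\,J$ and $\mathcal E_0$ for the above POM before the conjugation. Brackets denote expectation in $(I/d)^{\otimes n}\otimes|\Psi\rangle\langle\Psi|$.

**Step 1: the information.** For $\alpha>K$, put $\xi_\alpha=n^{-1/2}\sum_k\langle x_k|X_\alpha|x_k\rangle$. In the Heisenberg picture, $\xi_\alpha$ is represented by
$$\hat\xi_\alpha=\mathbf 1_{\alpha\le K}\,q_\alpha+\frac1{\sqrt n}\sum_kF_\alpha(p)_{[k]} .$$
Here $F_\alpha(p)=\int_0^1u(ap)^\dagger X_\alpha u(ap)\,da$ for $\alpha\le K$, and $F_\alpha(p)=u(p)^\dagger X_\alpha u(p)$ otherwise.

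In both cases ${\rm tr}\,F_\alpha=0$ and $\|F_\alpha(p)-X_\alpha\|\le c\|p\|/\sqrt n$. Therefore $\xi_\alpha$ has variance $1+s\mathbf 1_{\alpha\le K}+o(1)$, and the derivative of its mean in $\theta^\alpha$ is $\sqrt n\,(1+o(1))$. The scalar Cramér-Rao inequality for each $\alpha$ gives
$$\liminf\frac1n{\rm Tr}\,J\ge d-1+\frac K{1+s}=m-\Phi(t).$$

**Step 2: the entanglement.** By symmetry, it suffices to treat the first site. Write
$$\psi_1|x_1\rangle=a|x_1\rangle+y,\qquad y\perp|x_1\rangle .$$
From $\psi_1^2\le(1-\epsilon_1)\psi_1$ we get $a^2+\|y\|^2\le(1-\epsilon_1)a$. Hence
$$\epsilon_1\le1-a-\|y\|^2.\tag{16}$$

Since $\rho=I/d$, the definition of $\psi$ gives
$$\mathbb E\big[g\;{\rm tr}\,\psi_1O\big]=\langle O_{[1]}\,\hat g\rangle\tag{17}$$
for an operator $O$ on $\mathcal H$ and a function $g$ of the outcome with Heisenberg operator $\hat g$. The event $x_1=i$ is represented by $\Pi_i=(u^\dagger|i\rangle\langle i|u)_{[1]}$, which commutes with every $\hat\xi_\alpha$.

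By (17) and a second order expansion of $u$,
$$\mathbb E(1-a)=1-\frac1d\sum_i\int|\langle i|u(p)|i\rangle|^2\,\Psi(p)^2dp=\frac{K+o(1)}{4sn}.\tag{18}$$

To bound $\mathbb E\|y\|^2$ from below, we test $y$ against $\zeta=\sum_{\alpha\le K}\xi_\alpha X_\alpha|x_1\rangle$, which is orthogonal to $|x_1\rangle$. From now on $\alpha,\beta\le K$. With $O_{i\alpha}=\frac12\{X_\alpha,|i\rangle\langle i|\}$, formula (17) gives
$$\mathbb E\,{\rm Re}\langle\zeta|y\rangle=\sum_{i,\alpha}\Big\langle(O_{i\alpha})_{[1]}\,\tfrac12\{\hat\xi_\alpha,\Pi_i\}\Big\rangle .$$
The part $q_\alpha$ of $\hat\xi_\alpha$ contributes zero because $\Psi$ is real. The sites $k\ge2$ contribute zero because ${\rm tr}\,F_\alpha=0$. Since ${\rm tr}\,O_{i\alpha}^2=\frac12\langle i|X_\alpha^2|i\rangle$, the first site gives
$$\mathbb E\,{\rm Re}\langle\zeta|y\rangle=\frac1{\sqrt n}\Big(\sum_{i,\alpha}\frac{{\rm tr}\,O_{i\alpha}^2}d+o(1)\Big)=\frac{K/2+o(1)}{\sqrt n}.$$

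Next,
$$\mathbb E\|\zeta\|^2=\sum_{i,\alpha,\beta}\langle i|X_\alpha X_\beta|i\rangle\,\langle\hat\xi_\alpha\Pi_i\hat\xi_\beta\rangle .$$
In the product $\Pi_i\hat\xi_\alpha$, replace $\Pi_i$ by $|i\rangle\langle i|_{[1]}$, and $\hat\xi_\alpha$ by $q_\alpha+n^{-1/2}\sum_{k\ge2}(X_\alpha)_{[k]}$. By the tracelessness of $F_\alpha$ and the Gaussian moments of $\Psi$, each replacement has error $O(n^{-1/2})$ in the norm $\langle D^\dagger D\rangle^{1/2}$. So $\langle\hat\xi_\alpha\Pi_i\hat\xi_\beta\rangle\to(1+s)\delta_{\alpha\beta}/d$, and $\mathbb E\|\zeta\|^2\to K(1+s)$. The Schwarz inequality now gives
$$\mathbb E\|y\|^2\ge\frac{K-o(1)}{4(1+s)n}.\tag{19}$$

Combining (16), (18) and (19),
$$n\,\mathbb E\epsilon_1\le\frac K{4s}-\frac K{4(1+s)}+o(1)=t+o(1).$$
Finally, $H(\psi_1)\le h_2(\epsilon_1)+\epsilon_1\log d$, where $h_2$ is the binary entropy. By concavity, $\mathcal E_0(M_n)\le(t+o(1))\log n$. Together with Theorem 9, this proves the formula. $\square$

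As $t\to0$, the gain over $C_0(I)$ is of order $\sqrt t$, so the exponent in Theorem 3 is sharp. As $t\to\infty$, the excess over $C^Q_0(I)=m$ is asymptotic to $K^2/(4t)$. For a qubit, the two bounds of [4] are $9$ and $3$, and a measurement with $\log_2n$ ebits in total already reaches $9/(2\sqrt3-1)\approx3.65$.
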